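# Persuasive Prediction with Near-Optimal Oracle Complexity for Every Population of Receivers

Claude

*Autonomous unpublished manuscript*

## Abstract

In persuasive prediction, a sender learns a randomized predictor of a $d$-dimensional outcome. She maximizes her utility subject to decision calibration for $N$ receivers with $m$ actions each. Tang, Zhang, Fang and Wu (2025) solve this problem to accuracy $\epsilon$ over a finite class $\mathcal H$, using $O(\log(|\mathcal H|Ndm/\delta)/\epsilon^4)$ samples and $O(\log(Ndm)/\epsilon^4)$ calls to an empirical risk minimization (ERM) oracle.

We obtain the same guarantee from the same oracle with $O(\log(|\mathcal H|Nd/\delta)/\epsilon^2)$ samples and $O(s\log^3(Ndm/\epsilon))$ calls. Here $s$ is the support size to which every mixture of predictors can be thinned while its calibration errors change by $O(\epsilon)$. The algorithm is oracle-efficient and does not know $s$. For every population of receivers, and for predictions in $[-\frac12,\frac12]^d$, its worst-case number of calls is optimal up to the logarithmic factor among learners that output mixtures of oracle answers. For fixed $d$ and $m$ we determine both complexities: $\Theta(\log(|\mathcal H|/\delta)/\epsilon^2)$ samples and $\widetilde\Theta(\min\{N,\epsilon^{-2d/(d+1)}\})$ calls.

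## 1 Introduction

Bayesian persuasion (Kamenica and Gentzkow, 2011) asks what an informed sender should reveal to receivers who act in their own interest. It presumes a prior known to everyone, and such a prior cannot be estimated when the sender's information is high-dimensional. Tang et al. (2025) replace it with data. They require the sender's forecasts to be *decision calibrated* (Zhao et al., 2021), meaning unbiased on each event that a given receiver takes a given action.

**The cost of persuasive prediction.** Their main theorem learns a nearly optimal decision-calibrated mixture of predictors from a class $\mathcal H$. Both the sample size and the number of ERM calls grow as $\epsilon^{-4}$. Each call trains a new model, which must then be stored as part of the mixture. Their method treats the $Ndm$ calibration constraints as unrelated, although all of them come from responses to one forecast.

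This leaves two questions. *How much data does the sender need? And for a given population of receivers, how many models must she train?*

### 1.1 Our Results and Techniques

The table summarizes our bounds. A tilde hides a factor $O(\log^3(Ndm/\epsilon))$.

| Setting | Samples | ERM calls |
|---|---|---|
| Tang et al. (2025) | $O(\log(\lvert\mathcal H\rvert Ndm/\delta)/\epsilon^4)$ | $O(\log(Ndm)/\epsilon^4)$ |
| Any instance | $O(\log(\lvert\mathcal H\rvert Nd/\delta)/\epsilon^2)$ | $\widetilde O(s)$, and $O(\log(Ndm)/\epsilon^2)$ |
| Fixed $d,m$; any $N$ | $\Theta(\log(\lvert\mathcal H\rvert/\delta)/\epsilon^2)$ | $\widetilde\Theta(\min\{N,\epsilon^{-2d/(d+1)}\})$ |
| $N\le d$ | $\Theta(\log(\lvert\mathcal H\rvert d/\delta)/\epsilon^2)$ | $\widetilde\Theta(\min\{Ndm,\sqrt{Nd}/\epsilon,\epsilon^{-2}\})$ |

**Sparsity determines the number of calls.** A learner that mixes oracle answers needs at least as many calls as a valid solution has components. Our main result (Theorem 3.1) is a converse. If every mixture can be thinned to $s$ of its components, then $\widetilde O(s)$ calls suffice. The thinning only has to exist, and it need not preserve the sender's utility.

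**A cutting-plane method in a learned subspace.** The algorithm maintains a small subspace spanned by selected oracle answers. It acts like the center-of-gravity method inside that subspace and like an entropy method outside it. The subspace grows only when a new answer is far from it in an adaptively weighted norm. Many such answers span a simplex of large volume, which sparse mixtures cannot cover.

**Large populations.** For fixed $d$ and $m$, the sample size does not depend on $N$, and $\widetilde O(\epsilon^{-2d/(d+1)})$ calls suffice. For a scalar outcome, $\widetilde O(1/\epsilon)$ calls suffice for all $N$ and $m$.

**Lower bounds and scope.** Section 4 proves the lower bounds in the table and near-optimality for each fixed population. The sample lower bound applies to all learners with output in $\Delta(\mathcal H)$. The call lower bounds apply to learners that output mixtures of oracle answers, as ours and that of Tang et al. do. A polylogarithmic gap remains in the number of calls. Our computation between calls is polynomial but much heavier than theirs.

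### 1.2 Related Work

The closest work is Tang et al. (2025), whose model and oracle we use. Jain and Perchet (2024) and Feng and Tang (2025) also connect calibration with persuasion. Our $\epsilon^{-2}$ sample rate comes from estimating the objective and the constraints separately. This step is standard in constrained learning (Agarwal et al., 2018). Our main contribution is the bound on calls.

Mirror descent finds sparse approximations with a linear optimization oracle at rate $\epsilon^{-2}$ (Mirrokni et al., 2017). Discrepancy methods give sparser ones when the mixture to be thinned is already known (Reis and Rothvoss, 2022). Bullins et al. (2026) bound first-order oracle complexity by a sequential fat-shattering dimension, using an exponential-time algorithm.

Martínez-Rubio and Guzmán (2026) give efficient algorithms for $\ell_p/\ell_q$ geometries; see also Loginov et al. (2026). Their techniques can also give the $\widetilde O(\sqrt{Nd}/\epsilon)$ bound in our table. Applied directly, however, norm-based and classical cutting-plane bounds stay of order $\epsilon^{-2}$ once $N\ge\epsilon^{-2}$. We know of no earlier efficient method that adapts to the sparsity of an unknown class.

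We borrow several ideas.

- Nested dual sets with a moving level come from level methods (Lemaréchal et al., 1995; Martínez-Rubio and Guzmán, 2026) and totally corrective boosting (Warmuth et al., 2006).
- Lemma 3.3 adapts Grünbaum's argument for the center-of-gravity method, with sampling as in Bertsimas and Vempala (2004). Its penalty on squared residuals follows second-order experts bounds (Cesa-Bianchi et al., 2007).
- Comparing simplex volumes with covering numbers is a tool from greedy approximation (Li and Siegel, 2024).
- Lower bounds through support size appear in Klein and Young (2015).
- The exponent $2d/(d+1)$ is that of $\epsilon$-approximations for halfspaces (Alexander, 1990; Matoušek et al., 1993).

## 2 Model and Preliminaries

**Predictors.** Pairs $(x,y)$ are drawn from an unknown distribution $\mathcal D$ on $\mathcal X\times[-1,1]^d$. The class $\mathcal H$ consists of maps $h:\mathcal X\to[-1,1]^d$ and is finite except in Section 5. A randomized predictor is a distribution $f\in\Delta(\mathcal H)$.

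**Receivers.** Receiver $i\in[N]$ has $m\ge2$ actions and a utility $v_i(a,y)\in[0,1]$. This utility is affine in $y$ and $L$-Lipschitz for $\|\cdot\|_\infty$. Given a prediction $p$, the receiver maximizes $v_i(\cdot,p)$, breaking ties by a fixed order. Let $b_i(p,a)\in\{0,1\}$ indicate the chosen action, and let $b(p,\mathbf a)=\prod_i b_i(p,a_i)$.

**Decision calibration.** The *calibration vector* $g(h)\in\mathbb R^{Ndm}$ has entries
$$g(h)_{i,j,a}=\mathbb E\big[(h(x)_j-y_j)\,b_i(h(x),a)\big].$$
Set $g(f)=\mathbb E_{h\sim f}\,g(h)$ and $\mathrm{DecCE}(f)=\|g(f)\|_\infty$. Every receiver has swap regret at most $2mL\cdot\mathrm{DecCE}(f)$ (Tang et al., 2025, Theorem 2.1).

**Sender's objective.** For a utility $u(\mathbf a,y)\in[0,1]$, define
$$U(f)=\mathbb E_{h\sim f}\mathbb E\sum_{\mathbf a}u(\mathbf a,y)\,b(h(x),\mathbf a),\qquad \mathrm{OPT}=\sup\{U(f):\mathrm{DecCE}(f)\le\gamma\}.$$
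Like Tang et al., we assume that some $f$ is feasible. We may take $\gamma\le2$, and we take $\epsilon,\delta\in(0,\frac12]$. The empirical versions of $U$ and $g$ on an i.i.d. sample $D$ of size $n$ are $\hat U$ and $\hat g$.

**Definition 2.1 (ERM oracle).** For $\lambda\in\mathbb R^{Ndm}$, $\mathrm{ERM}(D,\lambda)$ returns a minimizer of $-\hat U(h)+\langle\lambda,\hat g(h)\rangle$ over $\mathcal H$.

This is the oracle of Tang et al., with the two multipliers of each constraint merged and a term independent of $h$ removed.

**Definition 2.2 (Sparsity).** Let $s_\tau(\mathcal H,\mathcal D)$ be the least $s$ with the following property. For every finitely supported $f\in\Delta(\mathcal H)$, some $f'\in\Delta(\operatorname{supp}f)$ has at most $s$ atoms and satisfies $\|g(f')-g(f)\|_\infty\le\tau$.

Carathéodory's theorem gives $s_\tau\le Ndm+1$. Throughout,
$$M=2Ndm+1,\qquad \ell=\ln(2M/\epsilon),$$
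and $\Delta_M$ is the probability simplex in $\mathbb R^M$. For weights $w\ge0$, write $\|r\|_w^2=\sum_c w_cr_c^2$, and let $\operatorname{dist}_w$ be the associated distance.

## 3 A Cutting-Plane Approach for Efficient Persuasive Prediction

We state the guarantee first and then describe the algorithm. Proofs are in Appendix A.

**Theorem 3.1.** *There is an absolute constant $C_0$ such that the following holds whenever*
$$n\ge C_0\,\frac{\log(|\mathcal H|d/\delta)+\min\{\log N,\ dm\log m\}}{\epsilon^2}.$$
*With probability at least $1-\delta$, Algorithm 1 returns a mixture $\hat f$ of oracle answers such that:*

1. *$\mathrm{DecCE}(\hat f)\le\gamma+\epsilon$, so every receiver has swap regret at most $2mL(\gamma+\epsilon)$.*
2. *$U(\hat f)\ge\mathrm{OPT}-\epsilon$.*
3. *The number of ERM calls is*
$$O\Big(\min\Big\{s_{4\epsilon}(\mathcal H,\mathcal D)\,\ell^3,\ \ d\Big(\frac m{\epsilon^2}\Big)^{\frac d{d+1}}\ell^3,\ \ \frac{\sqrt{Nd}}{\epsilon}\,\ell^2,\ \ Ndm\,\ell^2,\ \ \frac{\log M}{\epsilon^2}\Big\}\Big).$$
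*For $d=1$ it is also $O(\ell^3/\epsilon)$.*

*Besides calling the oracle and evaluating its answers on $D$, the algorithm uses $\mathrm{poly}(n,M,1/\epsilon,\log(1/\delta))$ arithmetic operations and solutions of explicit convex programs of polynomial size.*

**From the distribution to the sample.** Tang et al. estimate a Lagrangian whose multipliers have norm of order $1/\epsilon$, which magnifies the sampling error. We need only the following event.

**Lemma 3.1.** *With probability at least $1-\delta/2$, every $f\in\Delta(\mathcal H)$ satisfies*
$$|\hat U(f)-U(f)|\le\epsilon/4,\qquad\|\hat g(f)-g(f)\|_\infty\le\epsilon/4.\tag{1}$$

**Nested dual sets.** Put $\alpha=\epsilon/22$ and $\gamma'=\gamma+\epsilon/4$. For a utility level $\theta\in[0,1]$, define
$$\varphi_\theta(h)=\big(\theta-\hat U(h),\ \ \hat g(h)-\gamma'\mathbf 1,\ \ -\hat g(h)-\gamma'\mathbf 1\big)\in[-5,5]^M.$$
We split vectors in $\mathbb R^M$ accordingly as $z=(z_0,z_+,z_-)$, and write $e_0=(1,0,0)$. The algorithm keeps a list $\mathcal L$ of oracle answers, initially empty, and a level $\theta$, initially $1$. These determine the polytope
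$$\Lambda=\{z\in\Delta_M:\ z_c\ge\alpha/M\text{ for all }c,\quad\langle z,\varphi_\theta(h)\rangle\ge\alpha\text{ for all }h\in\mathcal L\}.$$

For $z\in\Lambda$, the operation $\mathrm{Query}(z)$ appends $h=\mathrm{ERM}(D,(z_+-z_-)/z_0)$ to $\mathcal L$. It then lowers $\theta$ by the least amount, possibly zero, that makes $\langle z,\varphi_\theta(h)\rangle\le0$. It returns $\varphi=\varphi_\theta(h)$, or aborts if $\theta<0$.

**Lemma 3.2.** *Queries only shrink $\Lambda$. After $\mathrm{Query}(z)$ returns $\varphi$, every remaining $z'\in\Lambda$ satisfies*
$$\langle\varphi,z'-z\rangle\ge\alpha.\tag{2}$$
*Under (1), no query aborts. Moreover, once $\Lambda=\emptyset$, any $\hat f\in\Delta(\mathcal L)$ minimizing the largest coordinate of $\varphi_\theta(\hat f)$ satisfies items 1 and 2 of Theorem 3.1.*

**Choosing the query.** It remains to empty $\Lambda$ quickly. The algorithm runs in stages $k=1,2,4,\dots$, with parameters
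$$\rho=60\epsilon\sqrt k,\quad T=\lceil Ck\ell^2\rceil,\quad B=\rho\sqrt T,\quad\beta=\frac T{50\ell},\quad\Gamma=\frac{18\sqrt M(5+B)}\alpha.$$
We will see that only stages with $k\le M$ occur. Fix the absolute constant $C$ so large that, for these $k$,
$$\beta\alpha\ge48B,\qquad T/50>k+(k+2)\ln(1+\Gamma).\tag{3}$$
This is possible because $\beta\alpha/B=\Omega(\sqrt C)$ and $\ln(1+\Gamma)=O(\ell+\ln C)$.

A stage maintains weights $w\in\mathbb R_+^M$, penalties $\psi\in\mathbb R_+^M$, and a subspace $S\subseteq\mathbb R^M$. The rows of a matrix $A$ form an orthonormal basis of $S$. Let $\mathcal R(z)=\sum_cz_c\ln(Mz_c)$, which lies in $[0,\ln M]$ on $\Delta_M$. For $\xi\in\mathbb R^{\dim S}$, define
$$\Phi(z,\xi)=\beta\big(\mathcal R(z)+\langle\psi,z\rangle\big)+\frac{\Gamma^2}2\|Az-\xi\|_2^2,\qquad F(\xi)=\min_{z\in\Lambda}\Phi(z,\xi).$$
Let $z_\xi$ be the unique minimizer, and let $\mu$ have density proportional to $e^{-F}$. The *center* and the *potential* are
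$$\bar z=\mathbb E_{\xi\sim\mu}\,z_\xi\in\Lambda,\qquad\Psi=\Big(\frac\Gamma{\sqrt{2\pi}}\Big)^{\dim S}\int e^{-F(\xi)}\,d\xi.$$

> **Algorithm 1: SparseDecCal**
>
> For $k=1,2,4,\dots$, keep $\mathcal L$ and $\theta$, and reset $S=\operatorname{span}\{e_0,\mathbf 1\}$, $w=\mathbf 1/M$ and $\psi=0$. Repeat the following round.
>
> 1. Compute $z\in\Lambda$ with $\|z-\bar z\|_1\le\alpha/15$ by sampling. Let $\varphi=\mathrm{Query}(z)$.
> 2. If $\Lambda\ne\emptyset$, also run $\mathrm{Query}(\arg\min_\Lambda\mathcal R)$. If now $\Lambda=\emptyset$, return the mixture of Lemma 3.2.
> 3. Let $r$ minimize $\|r\|_w^2+\|r\|_\infty^2/T$ over $r\in\varphi+S$.
>    - *Regular round.* If the minimum is at most $\rho^2$, set $w_c\leftarrow w_c(1+r_c^2/B^2)$ and $\psi_c\leftarrow\psi_c+r_c^2/(2B^2)$ for all $c$.
>    - *Growth round.* Otherwise, find $w'\in\Delta_M$ with $\operatorname{dist}_{w+w'/T}(\varphi,S)>\rho$. Set $w\leftarrow w+w'/T$ and $S\leftarrow S+\operatorname{span}\{\varphi\}$, appending one row to $A$.
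> 4. If this stage has had $k$ growth rounds, start the next stage. Otherwise, if it has had $T$ rounds, abort.

The vector $w'$ exists by the minimax theorem, since $\|r\|_\infty^2=\max_{w'\in\Delta_M}\|r\|_{w'}^2$. It is a dual solution of the convex program in step 3. The extra query in step 2 is needed only for the bound $O(\log M/\epsilon^2)$.

**Progress and chains.** In the next two lemmas, we assume that step 1 attains its stated accuracy and that no query aborts.

**Lemma 3.3.** *A regular round multiplies $\Psi$ by at most $e^{-0.06}$. A growth round multiplies it by at most $1+\Gamma$.*

So a stage can fail to finish the problem only by having many growth rounds. These rounds produce the following structure.

**Definition 3.1 (Chain).** A *chain of length $k$* consists of $h_1,\dots,h_k\in\mathcal H$ and weights $w\in\mathbb R_+^{Ndm}$ of total mass at most $2$ such that, for every $t\le k$,
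$$\operatorname{dist}_w\big(\hat g(h_t),\ \operatorname{span}\{\hat g(h_1),\dots,\hat g(h_{t-1})\}\big)>60\epsilon\sqrt k.$$

**Lemma 3.4.** *No stage aborts. If stage $k$ ends without returning a mixture, there is a chain of length $k$.*

**Lemma 3.5.** *Under (1), the length $k$ of any chain satisfies:*

- *(a) $k\le\min\{Ndm,\ \epsilon^{-2},\ \sqrt{Nd}/\epsilon\}$;*
- *(b) $k=O(s_{4\epsilon}(\mathcal H,\mathcal D)\,\ell)$;*
- *(c) $k\le6d\ell\,(m/\epsilon^2)^{d/(d+1)}$, where $m$ may be replaced by $2$ if $d=1$.*

## 4 Matching Lower Bounds

Fix the receivers. Call an instance $(\mathcal H,\mathcal D)$ *interior* if all its predictions lie in $[-\frac12,\frac12]^d$. Let $s^\star$ be the largest value of $s_{4\epsilon}(\mathcal H,\mathcal D)$ over interior instances, on any context space. By Theorem 3.1, $O(s^\star\ell^3)$ calls suffice on each feasible interior instance. Proofs for this section are in Appendix B.

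**Theorem 4.1.** *For every population of receivers there is an interior instance, feasible at $\gamma=0$, on which every $f\in\Delta(\mathcal H)$ with $\mathrm{DecCE}(f)\le\epsilon$ has at least $s^\star$ atoms.*

A learner that outputs a mixture of oracle answers therefore needs $s^\star$ calls. This holds even if it is randomized, knows $\mathcal D$, and has unlimited computation. The next result shows that our explicit bounds are nearly attained.

**Theorem 4.2.** *Let $m\ge2$ and $\epsilon\le1/46$.*

1. *For all $N$ and $d$, some population has $s^\star=\Omega_d(\min\{N,\epsilon^{-2d/(d+1)}\})$.*
2. *For all $N\le d$, some population has $s^\star=\Omega(\min\{Ndm,\sqrt{Nd}/\epsilon,\epsilon^{-2}\})$.*

Our sample bound is optimal up to a constant when $d$ and $m$ are fixed, and also when $N\le\mathrm{poly}(|\mathcal H|d/\delta)$.

**Theorem 4.3.** *Let $N,d\ge1$, $m,K\ge2$, $\epsilon\le1/16$ and $\delta\le1/8$. Suppose that, on every instance with $|\mathcal H|\le K$ that is feasible at $\gamma=0$, a learner returns $\hat f\in\Delta(\mathcal H)$ with $\mathrm{DecCE}(\hat f)\le\epsilon$ with probability at least $1-\delta$. Then its sample size is $\Omega(\log(Kd/\delta)/\epsilon^2)$.*

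## 5 Infinite Hypothesis Classes

For infinite classes, Tang et al. use quantal responses, $b_i(p,a)\propto e^{\eta v_i(a,p)}$. Their Theorem 5.1 again has $\epsilon^{-4}$ dependence in both resources. Our improvement carries over. Define $g$, $U$, $\mathrm{OPT}$ and the oracle using these responses. Let $\mathcal N$ be the covering number of $\mathcal H$ at radius $\epsilon/(16(1+4\eta LN))$ in the metric $\sup_x\|h(x)-h'(x)\|_\infty$.

**Theorem 5.1.** *With $O(\log(\mathcal N Nd/\delta)/\epsilon^2)$ samples, Algorithm 1 returns, with probability at least $1-\delta$, a mixture with $\|g(\hat f)\|_\infty\le\gamma+\epsilon$ and $U(\hat f)\ge\mathrm{OPT}-\epsilon$. It makes $\widetilde O(\min\{s_{4\epsilon}(\mathcal H,\mathcal D),\sqrt{Nd}/\epsilon,\epsilon^{-2}\})$ calls.*

## A Missing Proofs in Section 3

### Proof of Lemma 3.1

By linearity it suffices to treat each $h\in\mathcal H$. Hoeffding's inequality and a union bound handle $U$.

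Fix $(h,i,j)$. The random vector $\big((h(x)_j-y_j)b_i(h(x),a)\big)_a$ has Euclidean norm at most $2$. Its empirical mean therefore has expected Euclidean error at most $2/\sqrt n$. Changing one sample changes this error by at most $4/n$. By McDiarmid's inequality, the error is at most $2/\sqrt n+\sqrt{8\ln(1/\delta')/n}$ with probability $1-\delta'$. A union bound over $(h,i,j)$ proves the claim with the term $\log N$.

For the other term, fix only $(h,j)$. Each region $\{p:b_i(p,a)=1\}$ is an intersection of at most $m-1$ open or closed halfspaces. Such sets have VC dimension $V=O(dm\log m)$ (Blumer et al., 1989), and hence Rademacher complexity $O(\sqrt{V/n})$ (Vershynin, 2018, §8.3). The multipliers $h(x)_j-y_j$ are bounded by $2$. Symmetrization and contraction thus bound the expected maximum error over $(i,a)$ by $O(\sqrt{V/n})$. McDiarmid's inequality and a union bound over $(h,j)$ finish the proof. ∎

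### Proof of Lemma 3.2

Appending to $\mathcal L$ and lowering $\theta$ both shrink $\Lambda$. After a query, $\langle\varphi,z\rangle\le0$, while $\langle\varphi,z'\rangle\ge\alpha$ for all $z'\in\Lambda$. This gives (2).

Assume (1). Let $f^*$ be any feasible mixture, and put $\theta^*=\hat U(f^*)\in[0,1]$. Then $\varphi_{\theta^*}(f^*)\le0$ coordinatewise. The oracle's answer $h$ minimizes $\langle z,\varphi_{\theta^*}(\cdot)\rangle$, so $\langle z,\varphi_{\theta^*}(h)\rangle\le0$. Hence $\theta$ never falls below $\theta^*$. It follows that no query aborts and that $\theta\ge\mathrm{OPT}-\epsilon/4$ throughout.

Suppose $\Lambda=\emptyset$. By the minimax theorem, some $f\in\Delta(\mathcal L)$ has $\langle z,\varphi_\theta(f)\rangle\le\alpha$ for all $z\in\Delta_M$ with coordinates at least $\alpha/M$. Every standard basis vector is within $\ell_1$ distance $2\alpha$ of such a $z$. So all coordinates of $\varphi_\theta(f)$, and therefore of $\varphi_\theta(\hat f)$, are at most $11\alpha=\epsilon/2$. Thus
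$$\|\hat g(\hat f)\|_\infty\le\gamma+3\epsilon/4,\qquad\hat U(\hat f)\ge\mathrm{OPT}-3\epsilon/4.$$
Now apply (1). ∎

### Proof of Lemma 3.3

All objects refer to the start of the round, except that $F'$ denotes $F$ after the round.

**Growth rounds.** The appended row $a$ is a unit vector, so $|\langle a,z'\rangle|\le1$ for $z'\in\Delta_M$. Since $\Lambda$ shrinks,
$$F'(\xi,t)\ge F(\xi)+\tfrac{\Gamma^2}2(|t|-1)_+^2.$$
Therefore $\Psi$ is multiplied by at most
$$\frac\Gamma{\sqrt{2\pi}}\int_{\mathbb R} e^{-\Gamma^2(|t|-1)_+^2/2}\,dt=1+\Gamma\sqrt{2/\pi}\le1+\Gamma.$$

**Regular rounds.** Here $F'\ge F$ everywhere. Put $\bar r=r/B$. Since $\|r\|_\infty^2\le T\rho^2=B^2$, we have $\bar r\in[-1,1]^M$. Functions of vectors below act coordinatewise.

First-order optimality of $z_\xi$ gives, for all $z'\in\Lambda$,
$$\Phi(z',\xi)\ge F(\xi)+\beta\,\mathrm{KL}(z'\|z_\xi)+\tfrac{\Gamma^2}2\|A(z'-z_\xi)\|_2^2.\tag{4}$$
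We also use the Gibbs variational inequality, valid for every $v\in\mathbb R^M$:
$$\langle v,z'\rangle\le\mathrm{KL}(z'\|z_\xi)+\ln\langle z_\xi,e^v\rangle.\tag{5}$$
Call $\xi$ *quiet* if $\langle z_\xi,\bar r^2\rangle\le4/\beta$, and *noisy* otherwise.

*Case 1: the noisy points have $\mu$-measure at least $0.1$.* The round adds $\bar r^2/2$ to $\psi$. Apply (4), then (5) with $v=-\bar r^2/2$, and use $e^{-t}\le1-t/2$ on $[0,1]$. This gives
$$F'(\xi)-F(\xi)\ge-\beta\ln\langle z_\xi,e^{-\bar r^2/2}\rangle\ge\tfrac\beta4\langle z_\xi,\bar r^2\rangle.$$
The right side exceeds $1$ at noisy points. So $\Psi$ is multiplied by at most $1-0.1(1-e^{-1})<e^{-0.06}$.

*Case 2: the noisy points have measure less than $0.1$.* We first show that, for quiet $\xi$ and $z'\in\Lambda$,
$$|\langle\varphi,z'-z_\xi\rangle|\ge\alpha/3\quad\Longrightarrow\quad\Phi(z',\xi)\ge F(\xi)+4.\tag{6}$$
Write $\varphi=(\varphi-r)+r$. One of the two parts has inner product at least $\alpha/6$ in absolute value with $z'-z_\xi$.

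Suppose it is $\varphi-r$. This vector lies in $S$ and has Euclidean norm at most $\sqrt M(5+B)$. Hence $\|A(z'-z_\xi)\|_2\ge3/\Gamma$, and (4) gives (6).

Suppose it is $r$. Apply (5) with $v=\pm\bar r$, and use $e^t\le1+t+t^2$ on $[-1,1]$:
$$\frac\alpha{6B}\le|\langle\bar r,z'-z_\xi\rangle|\le\mathrm{KL}(z'\|z_\xi)+\frac4\beta.$$
By (3), $\beta\,\mathrm{KL}(z'\|z_\xi)\ge8-4=4$. Again (4) gives (6).

Now let $X(\xi)=\langle\varphi,z_\xi\rangle$, whose mean under $\mu$ is $\bar X=\langle\varphi,\bar z\rangle$. With $\min\emptyset=\infty$, define
$$G(t)=\frac{\int\exp\big(-\min\{\Phi(z',\xi):z'\in\Lambda,\ \langle\varphi,z'\rangle\le t\}\big)\,d\xi}{\int e^{-F(\xi)}\,d\xi}.$$
The minimum is jointly convex in $(\xi,t)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\ln G$ is concave.

The minimum equals $F(\xi)$ when $X(\xi)\le t$. Hence $G(t)\ge P(t):=\mu(X\le t)$. The variable $P(X)$ stochastically dominates a uniform variable on $[0,1]$. Jensen's inequality therefore gives
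$$\ln G(\bar X)\ge\mathbb E\ln G(X)\ge\mathbb E\ln P(X)\ge\int_0^1\ln t\,dt=-1.$$

Let $Y$ be the set of quiet $\xi$ with $X(\xi)\le\bar X+\alpha/3$. By (6), the quiet points outside $Y$ contribute at most $e^{-4}$ to $G(\bar X)$. Thus
$$e^{-1}\le G(\bar X)\le\mu(Y)+0.1+e^{-4},$$
and $\mu(Y)>0.2$.

By (2) and the accuracy of step 1, every $z'$ that survives the round has $\langle\varphi,z'\rangle\ge\bar X+2\alpha/3$. So (6) gives $F'\ge F+4$ on $Y$. Hence $\Psi$ is multiplied by at most $1-0.2(1-e^{-4})<e^{-0.06}$. ∎

### Proof of Lemma 3.4

**Weights.** The weights never decrease. A regular round adds mass $\|r\|_w^2/B^2\le1/T$, and a growth round adds mass $1/T$. So the total mass stays at most $2$ during a stage. Since $1+t\ge e^{t/2}$ on $[0,1]$, we have $w_c\ge e^{\psi_c}/M$. It follows that $\psi_c\le\ln(2M)\le\ell$.

**Chains.** Suppose the stage has $k$ growth rounds, whose step 1 queries return $h_1,\dots,h_k$. For all $\theta$ and $h$,
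$$\varphi_\theta(h)-(0,\hat g(h),-\hat g(h))\in\operatorname{span}\{e_0,\mathbf 1\}.$$
Take any $v\in\hat g(h_t)+\operatorname{span}\{\hat g(h_{t'}):t'<t\}$. Then $(0,v,-v)$ lies in the coset $\varphi+S$ of the $t$-th growth round. Its norm exceeds $\rho$ under the weights set in that round, and hence under the final weights $w$. So $h_1,\dots,h_k$ form a chain with weights $w_++w_-$.

The vectors of a chain are linearly independent, so its length is at most $Ndm$. Every stage that starts thus has $k\le2Ndm<M$, and (3) applies to it.

**No stage aborts.** With $S=\{0\}$, the potential would be $\exp(-\beta\min_\Lambda\mathcal R)\le1$. The computation for growth rounds, applied twice, shows that a stage starts with $\Psi\le(1+\Gamma)^2$.

If $\Lambda$ contains a point $z^*$, then $F\le\Phi(z^*,\cdot)$. Integrating the Gaussian factor gives
$$\Psi\ge e^{-\beta(\mathcal R(z^*)+\langle\psi,z^*\rangle)}\ge e^{-2\beta\ell}=e^{-0.04T}.$$
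At an abort, $\Lambda$ is nonempty and more than $T-k$ rounds have been regular. Lemma 3.3 then gives
$$e^{-0.04T}\le(1+\Gamma)^{k+2}e^{-0.06(T-k)},$$
which contradicts (3). ∎

### Proof of Lemma 3.5

Let $\rho=60\epsilon\sqrt k$. Let $W$ be the Gram matrix of $\hat g(h_1),\dots,\hat g(h_k)$ in the $w$-weighted inner product. Gram–Schmidt orthogonalization gives
$$\det W>\rho^{2k}.\tag{7}$$

**(a)** Linear independence gives $k\le Ndm$. The inequality $\rho^2<\|\hat g(h_1)\|_w^2\le8$ gives $k\epsilon^2\le1$.

Each $\hat g(h)$ has $Nd$ blocks of Euclidean norm at most $2$. By Hadamard's inequality, every $k\times k$ minor of the matrix with columns $\hat g(h_t)$ has square at most $(4Nd)^k$. The Cauchy–Binet formula yields
$$\det W\le(4Nd)^k\sum_{|I|=k}\prod_{c\in I}w_c\le\frac{(8Nd)^k}{k!}\le\Big(\frac{8eNd}k\Big)^k.$$
With (7), this gives $k\le\sqrt{Nd}/\epsilon$.

**(b)** Write $s=s_{4\epsilon}(\mathcal H,\mathcal D)$. On the span of the chain, $\|\cdot\|_w$ is a Euclidean norm. By (7), the simplex $\Sigma=\operatorname{conv}\{0,\hat g(h_1),\dots,\hat g(h_k)\}$ has volume more than $\rho^k/k!\ge(60\epsilon/\sqrt k)^k$.

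A point of $\Sigma$ has the form $\tau\hat g(f)$, with $\tau\in[0,1]$ and $f$ supported on the chain. Replace $f$ by its $s$-atom approximation $f'$. By (1), this moves the point by at most $4.5\epsilon$ in $\|\cdot\|_\infty$. Next round the coefficients of $\tau f'$ down to multiples of $\epsilon/(4s)$, which moves it by at most $\epsilon/2$.

Thus $\Sigma$ is covered by at most $(5ks/\epsilon)^s$ balls of $\|\cdot\|_w$-radius $5\sqrt2\,\epsilon$. The unit ball in dimension $k$ has volume at most $(2\pi e/k)^{k/2}$, so each of these balls has volume at most $(30\epsilon/\sqrt k)^k$. Comparing volumes gives $2^k\le(5ks/\epsilon)^s$. Since $k,s\le M$, we get $k=O(s\ell)$.

**(c)** We construct a low-dimensional subspace close to every $\hat g(h)$. Recall that $t\ge1$ affine functions on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom ti\le(3t)^d$ sign patterns in $\{-,0,+\}^t$. The receivers' actions are determined by the signs of $N\binom m2$ utility differences. So predictions induce at most $(2Nm^2)^d\le e^{2d\ell}$ joint actions.

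Say that a coordinate $(i,j,a)$ *separates* $p$ and $p'$ if $b_i(p,a)\ne b_i(p',a)$. Draw $t=\lceil d\ell/(k\epsilon^2)\rceil$ coordinates independently, with probabilities proportional to $w$. By (a), $t\le2d\ell/(k\epsilon^2)$.

If the coordinates separating two predictions have weight more than $10k\epsilon^2$, the draw misses all of them with probability at most $e^{-5k\epsilon^2t}\le e^{-5d\ell}$. There are at most $e^{4d\ell}$ pairs of joint actions. We can therefore fix a draw that separates every such pair.

Each drawn coordinate corresponds to a region defined by $m-1$ affine functions. Membership in these regions divides the predictions into at most $(3tm)^d$ classes. Choose a representative $p'$ of each class. Let $V$ be the span of the vectors $\big(v_jb_i(p',a)\big)_{i,j,a}$, over all representatives $p'$ and all $v\in\mathbb R^d$. Then $k_0:=\dim V\le d(3tm)^d$.

Each vector $\big((p_j-y_j)b_i(p,a)\big)_{i,j,a}$ has squared $w$-distance at most $40k\epsilon^2\le(\rho/e)^2$ from $V$. Each $\hat g(h)$ is an average of such vectors, so the same bound holds for it.

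By the Eckart–Young theorem, the eigenvalues of $W$ after the largest $k_0$ sum to at most $k(\rho/e)^2$. Every eigenvalue is at most $\operatorname{tr}W\le8k$. Using (7),
$$e^{2k}<\det\big(I+e^2W/\rho^2\big)\le(1+8ke^2/\rho^2)^{k_0}e^k\le(1+\epsilon^{-2})^{k_0}e^k.$$
Hence
$$k\le2\ell k_0\le2d\ell\Big(\frac{6d\ell m}{k\epsilon^2}\Big)^d,$$
which rearranges to the claim. For $d=1$ each region is an interval and is defined by two affine functions, so $2$ replaces $m$ in the count of classes. ∎

### Proof of Theorem 3.1

**A bound on all rounds.** Let $z'$ and $z''$ be consecutive points queried in step 2. Optimality of $z'$, Pinsker's inequality and (2) give
$$\mathcal R(z'')-\mathcal R(z')\ge\mathrm{KL}(z''\|z')\ge\tfrac12(\alpha/5)^2.$$
So the algorithm has at most $J=2+50\ln M/\alpha^2$ rounds in total.

**Implementing step 1.** We use the following consequence of Lovász and Vempala (2006). Given an evaluation oracle for a convex Lipschitz function $F$ on a Euclidean ball, one can sample from the density proportional to $e^{-F}$ within total variation distance $\zeta$. The time is polynomial in the dimension, the radius, the Lipschitz constant and $\log(1/\zeta)$.

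Our $F$ is convex, and one explicit convex program computes both $F(\xi)$ and $z_\xi$. We have $F(\xi)\ge\frac{\Gamma^2}2(\|\xi\|_2-1)_+^2$ and $\Psi\ge e^{-2\beta\ell}$. So a ball of radius $R=\mathrm{poly}(M,1/\epsilon,\log(1/\zeta))$ carries all but $\zeta$ of the mass of $\mu$. On this ball, $F$ is $\Gamma^2(R+1)$-Lipschitz.

Average $z_\xi$ over $O(M^2\alpha^{-2}\log(MJ/\delta))$ independent draws. The average lies in $\Lambda$ by convexity. For exact draws, Hoeffding's inequality makes it accurate except with probability $\delta/(4J)$. Choose $\zeta$ so that sampling error adds at most another $\delta/(4J)$. Then step 1 is accurate in every round with probability at least $1-\delta/2$. All other steps are linear algebra or explicit convex programs.

**Conclusion.** With probability at least $1-\delta$, (1) holds and step 1 is always accurate. By Lemmas 3.2 and 3.4, the algorithm then returns a mixture satisfying items 1 and 2.

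Let $\kappa$ be the largest length of a chain, or $0$ if there is none. The last stage has $k\le\max\{1,2\kappa\}$, and stage $k$ makes $O(k\ell^2)$ calls. So there are $O((1+\kappa)\ell^2)$ calls, and also at most $2J$. Lemma 3.5 gives item 3. ∎

## B Missing Proofs in Section 4

### Proof of Theorem 4.1

Take an interior instance attaining $s^\star$. It has a mixture $f^*$ such that no mixture with fewer than $s^\star$ atoms from $\operatorname{supp}f^*$ approximates $g(f^*)$ within $4\epsilon$. We build a new instance with one predictor $h'$ for each $h\in\operatorname{supp}f^*$. Draw $(x,y)\sim\mathcal D$ and proceed as follows.

- With probability $1/4$, the context is $x$, the outcome is $y$, and $h'$ predicts $h(x)$.
- With probability $3/4$, draw $h^*\sim f^*$ and put $p=h^*(x)$. The context is $(h^*,x)$, the outcome is $p+(p-y)/3$, and every $h'$ predicts $p$.

The second outcome lies in $[-1,1]^d$ because $\|p\|_\infty\le\frac12$. In the new instance, $h'$ has calibration vector $\frac14(g(h)-g(f^*))$. So the copy of $f^*$ is perfectly decision calibrated. The copy of $f$ has error at most $\epsilon$ only if $\|g(f)-g(f^*)\|_\infty\le4\epsilon$, which requires $s^\star$ atoms. ∎

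### Proof of Theorem 4.2

In both parts, utilities are affinely rescaled into $(0,1]$. Unused actions get utility $0$, unused receivers copy existing ones, and unused outcome coordinates are $0$. All predictors are constant, and $f^*$ is uniform on them.

**Part 1.** Below, $c_d$ denotes positive constants depending only on $d$. We first prove a grid version of Alexander's (1990) inequality by the standard Fourier method.

Let $\nu$ be a signed measure of total mass zero on the grid $[q]^d$. For a unit vector $\omega$, put $F_\omega(t)=\nu\{\iota:\langle\omega,\iota\rangle\le t\}$. This function vanishes for $|t|>q\sqrt d$, and its Fourier transform at $\sigma\neq0$ is $\hat\nu(\sigma\omega)/(2\pi\mathrm i\sigma)$. Plancherel's theorem and polar coordinates give
$$\int_{\mathbb S^{d-1}}\!\int_{\mathbb R}F_\omega(t)^2\,dt\,d\omega=\frac1{2\pi^2}\int_{\mathbb R^d}\frac{|\hat\nu(\xi)|^2}{\|\xi\|_2^{d+1}}\,d\xi\ge c_d\int_{[-\frac12,\frac12]^d}|\hat\nu|^2=c_d\|\nu\|_2^2.$$
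Let $Q\subseteq[q]^d$ be the set cut off by a uniform direction and a uniform threshold in $[-q\sqrt d,q\sqrt d]$. Then $\mathbb E\,\nu(Q)^2\ge c_d\|\nu\|_2^2/q$.

We next reduce the number of halfspaces. For positive semidefinite matrices $X_1,X_2,\dots$ of order $r$ with finite sum $X$, there are coefficients $a_i\ge0$, only $O(r)$ of them nonzero, with $X\preceq\sum_ia_iX_i\preceq2X$ (de Carli Silva et al., 2016). Apply this to the finitely many block-diagonal matrices $\Pr[Q]\cdot\operatorname{diag}(\mathbf 1_Q\mathbf 1_Q^\top,1)$. The last diagonal entry shows that the new weights sum to at most $2$. We obtain a family $\mathcal Q$ of $O(q^d)$ halfspace sets such that, for every $\nu$ of mass zero,
$$\max_{Q\in\mathcal Q}|\nu(Q)|\ge c_d\|\nu\|_2/\sqrt q.\tag{8}$$

Use the predictions $p_\iota=\epsilon\iota/(2q)$ for $\iota\in[q]^d$, and the constant outcome $y=(-1,0,\dots,0)$. For each $Q\in\mathcal Q$, create a receiver with two actions who takes the first at $p_\iota$ exactly when $\iota\in Q$.

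Let $\nu=f-f^*$. For this receiver, the entry of $g(f)-g(f^*)$ at the first action and first coordinate is within $\epsilon$ of $\nu(Q)$. If $f$ has at most $q^d/2$ atoms, then $\|\nu\|_2^2\ge1/(2q^d)$, and (8) gives
$$\|g(f)-g(f^*)\|_\infty\ge c_dq^{-(d+1)/2}-\epsilon.$$
Take $q=\lfloor c_d'\min\{N^{1/d},\epsilon^{-2/(d+1)}\}\rfloor$ with $c_d'$ small enough. Then $|\mathcal Q|\le N$ and the right side exceeds $4\epsilon$, so $s^\star>q^d/2$. If $q<2$, the claim follows from $s^\star\ge1$.

**Part 2.** Choose powers of two $n_1\le\max\{1,N/3\}$ and $n_2\le\max\{1,d/3\}$ whose product is as large as possible subject to $n_1n_2\le(46\epsilon)^{-2}$. Then $n_1n_2=\Theta(\min\{Nd,\epsilon^{-2}\})$. Put
$$m'=\Big\lfloor\min\Big\{\frac m2,\ \frac1{46\epsilon\sqrt{n_1n_2}}\Big\}\Big\rfloor\ge1.$$

Let $H^{(1)},H^{(2)}$ be the Sylvester–Hadamard matrices of orders $n_1,n_2$. Choose distinct numbers $t_1,\dots,t_{m'}\in[\frac14,\frac12]$. The outcome is $0$, and the predictions are
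$$p_{a,k,l}=t_a\big(1,\ H^{(1)}_{\cdot k},\ H^{(2)}_{\cdot l}\big),\qquad(a,k,l)\in[m']\times[n_1]\times[n_2].$$
A Hadamard block of order one is identified with the leading coordinate. Since $N\le d$, the predictions fit in $d$ coordinates.

Write a vector as $(y^{(0)},y^{(1)},y^{(2)})$. Receiver $i\le n_1$ has actions $(a,\pm)$ with utility $2t_ay^{(0)}-t_a^2\pm y^{(1)}_i$. At $p_{a,k,l}$, this receiver plays $(a,H^{(1)}_{ik})$.

Arrange $\nu=f-f^*$ into $n_1\times n_2$ matrices $\nu_1,\dots,\nu_{m'}$. Consider receiver $i$ and coordinate $j$ of the last block. The entries of $g(f)-g(f^*)$ at $(a,+)$ and $(a,-)$ differ by $t_a(H^{(1)}\nu_aH^{(2)\top})_{ij}$. The root mean square of this difference over $(i,j)$ is $t_a\|\nu_a\|_F$.

If $f$ uses at most half of the predictors, it follows that
$$\|g(f)-g(f^*)\|_\infty\ge\frac{\|\nu\|_2}{8\sqrt{m'}}\ge\frac1{8\sqrt2\,m'\sqrt{n_1n_2}}>4\epsilon.$$
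Hence $s^\star>m'n_1n_2/2$, which has the stated order. ∎

### Proof of Theorem 4.3

Let every receiver act on the sign of the first coordinate of the prediction. We prove two bounds, whose maximum gives the theorem.

**The term $\log(K/\delta)$.** Let $x$ be uniform on $\{\pm1\}^K$, and let $h_t(x)=(8\epsilon x_t,0,\dots,0)$ for $t\in[K]$. Under $P_t$, let $y_1\in\{\pm1\}$ have conditional mean $8\epsilon x_t$, and let the other coordinates vanish. Then $\mathrm{DecCE}(f)=4\epsilon(1-f(h_t))$.

The events $E_t=\{\hat f(h_t)\ge3/4\}$ are disjoint and satisfy $P_t^n(E_t)\ge1-\delta$. So some $t\ne1$ has $P_1^n(E_t)\le\delta/(K-1)$. Data processing gives
$$n\,\mathrm{KL}(P_t\|P_1)\ge(1-\delta)\ln\frac{K-1}\delta-\ln2=\Omega(\log(K/\delta)).$$
Since $\mathrm{KL}(P_t\|P_1)=O(\epsilon^2)$, the first bound follows.

**The term $\log d$.** We may assume $d\ge5$. Under $P_0$, let $x_1,x_2,y_2,\dots,y_d$ be independent uniform signs, and let $y_1=(x_1+x_2)/2$. For $t\in\{1,2\}$ and $j\ge2$, let $P_{t,j}$ have density $1+8\epsilon x_ty_j$ with respect to $P_0$. Use the two predictors $h_t(x)=(x_t/2,0,\dots,0)$.

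Under $P_{t,j}$ we have $\mathrm{DecCE}(f)=4\epsilon f(h_t)$, so a successful learner identifies $t$. Let $\bar P_t$ be the average of $P_{t,j}^n$ over $j$. Then $\mathrm{TV}(\bar P_1,\bar P_2)\ge1-2\delta\ge3/4$.

The functions $x_ty_j$ are orthonormal and have mean zero under $P_0$, so
$$\chi^2(\bar P_t\|P_0^n)=\frac{(1+64\epsilon^2)^n-1}{d-1}.$$
If $64n\epsilon^2\le\frac12\ln(d-1)$, this is at most $1/2$. The inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ then gives $\mathrm{TV}(\bar P_1,\bar P_2)\le1/\sqrt2<3/4$, a contradiction. ∎

## C Missing Proof in Section 5

### Proof of Theorem 5.1

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Moving a prediction by $\tau$ therefore changes each receiver's action distribution by at most $2\eta L\tau$ in $\ell_1$, and the joint distribution by at most $2\eta LN\tau$. So every integrand defining $U$ or $g$ changes by at most $(1+4\eta LN)\tau$. At the covering radius, this is $\epsilon/16$.

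The argument in Lemma 3.1 that gives the term $\log N$ needs only that $b_i(p,\cdot)$ is a probability vector. Applying it to the cover with accuracy $\epsilon/8$ yields (1) for all of $\Delta(\mathcal H)$.

Lemmas 3.2–3.4 and parts (a) and (b) of Lemma 3.5 use neither the finiteness of $\mathcal H$ nor strict best responses. The proof of Theorem 3.1 therefore gives the result. ∎
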